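# Sharp Limits of Feature Screening via Categorized Mutual Information with a Tuned Number of Categories

Claude

*Autonomous unpublished manuscript*

Zhou, Wang, and Huang motivate their screening method MI-SIS by the information that is lost when continuous variables are categorized. In this paper, we determine the size of this loss when the predictor and the response are both cut into $k$ equal-frequency categories and $k\le K$ is tuned in the best possible way. Firstly, for copula densities in a Hölder ball of order $s\ge2$, the largest mutual information that is invisible to all these tables has exact order $K^{-2s-1}$. Above a constant multiple of this level, the best table retains order $\min\{w,K^4w^{1+2/s}\}$ of a small mutual information $w$ in the worst case. Secondly, for $q$ variables whose copula function is Hölder of order $s+q$, we find the order of the invisible information for every $s>0$. It has a phase transition at $s=q/2$. Finally, for $s=2$ and polynomially many signals of size at least $n^{-\tau}$, $0<\tau<1/2$, taking $K$ of order $n^{\tau/5}$ is necessary and sufficient for sure screening from the categorized data. A single fixed number of categories must be at least of order $n^{\tau/4}$.

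## 1. Introduction

Feature screening, introduced by Fan and Lv [1], ranks a very large number $p$ of predictors by a marginal index computed from $n$ observations. Several model-free indices need categorical inputs. Huang et al. [2] used the Pearson chi-square statistic (PC-SIS). Cui et al. [3] used a mean-variance index (MV-SIS), and they suggested cutting a continuous variable at its percentiles and tuning the number of categories.

Zhou, Wang, and Huang [4] objected that categorization discards information and that the right number of categories is unknown. They proposed MI-SIS, which estimates the mutual information by kernel smoothing. For twice differentiable densities and signals of size $n^{-\tau}$, their Theorem 1 states sure screening with $\log p$ of order $n^{1-2\tau}$. Their Example 2 compares MI-SIS numerically with a competitor that cuts both variables into the same number of categories. They do not quantify the loss from categorization or the part of it that tuning can recover.

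For one fixed number of categories the loss is understood. Its study goes back to Mann and Wald [5] and Ingster [6]. Under smoothness $s$, a grid of mesh $1/k$ can miss a squared $L^2$ distance of order $k^{-2s}$ and no more; see Arias-Castro et al. [7] and, for independence testing, Kim et al. [8]. Several slicings of the response were combined by Cook and Zhang [9], Mai and Zou [10], and Yan et al. [11]. Reshef et al. [12] maximized a normalized mutual information over grids with free cut points. Bhatt et al. [13] studied the information kept by an arbitrary quantizer when the other variable has a finite alphabet. To our knowledge, no bound better than the one for a single grid was known for the whole family of $k\times k$ equal-frequency tables.

In this paper, we construct the worst cases for this family and prove that they are the worst. Table 1 summarizes the case of twice differentiable copula densities. The main difficulty is that both variables share one value of $k$. The tables then reveal the copula only at rational points with a common denominator, and these points do not form a product grid.

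Table 1: Limits of categorization for copula densities of smoothness $s=2$.

| Tables used | Order of the largest invisible information | Screening of signals $n^{-\tau}$ fails for $K$ below order |
|---|---|---|
| $k=K$ only | $K^{-4}$ (known) | $n^{\tau/4}$ |
| All $k\le K$ | $K^{-5}$ | $n^{\tau/5}$ |

Section 2 states the results, Section 3 constructs the extremal examples, and Section 4 discusses what remains open. The remaining proofs are in Appendix A. None of them relies on the theorem of [4].

## 2. Screening Using Categorized Mutual Information

*2.1. Categorized Mutual Information.* Let $X$ and $Y$ have continuous distribution functions, and suppose that $(U,V)=(F_X(X),F_Y(Y))$ has density $1+g$ on $[0,1]^2$. Let $g_k$ be obtained by averaging $g$ over each cell of the regular $k\times k$ grid. The mutual information of $(X,Y)$, that of its equal-frequency table, and the best tuned value are

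$$I=\int(1+g)\log(1+g),\qquad I_k=\int(1+g_k)\log(1+g_k),\qquad I_K^*=\max_{2\le k\le K}I_k. \tag{1}$$

If $\int g=0$ and $-1\le g\le B$, then Taylor's formula and $\log(1+x)\le x$ give

$$\frac{\|g\|_2^2}{2(1+B)}\le\int(1+g)\log(1+g)\le\|g\|_2^2. \tag{2}$$

Thus, for bounded $g$, $I_k$ is equivalent to $\|g_k\|_2^2$, which is the population index of PC-SIS.

The Hölder norm $\|\cdot\|_{C^s}$ is the maximum of the suprema of all partial derivatives of order less than $s$ and of the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. Let $\mathcal H(s,L)$ be the class of copula densities $1+g$ with $\|g\|_{C^s}\le L$. For suitable $L$, it contains the copula density of any $C^s$ density on a compact rectangle whose marginal densities are bounded below.

Throughout, $L>0$ and $K\ge2$. Constants, including those in $\lesssim$ and $\asymp$, are positive and depend only on $s$, $L$, and the number of variables.

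*2.2. The Information Retained by the Best Table.* Our main result reverses the data processing inequality $I_K^*\le I$.

**Theorem 1** (Sharp Reverse Inequality). *Let $s\ge2$. Every member of $\mathcal H(s,L)$ satisfies*

$$I\lesssim I_K^*+\left(\frac{I_K^*}{K^4}\right)^{s/(s+2)}+K^{-2s-1}. \tag{3}$$

*Further, there are constants $c_1,C_1,w_0$ such that, for $0<w\le w_0$,*

$$\inf_{\mathcal H(s,L):\ I\ge w}I_K^*\quad\begin{cases}=0,& w\le c_1K^{-2s-1},\\[2pt] \asymp\min\{w,\ K^4w^{1+2/s}\},& w\ge C_1K^{-2s-1}.\end{cases} \tag{4}$$

Theorem 1 gives three ranges, up to constants. Signals above $K^{-2s}$ keep a fixed fraction of their information. Signals below $K^{-2s-1}$ can disappear from every table. A signal in between can disappear from any prescribed table, but some other table always shows it.

The exponent $2s+1$ does not persist at low smoothness. Consider $q\ge2$ variables with copula function $u_1\cdots u_q+G(u)$. Put $g=\partial_1\cdots\partial_qG$, and define $I$ as in (1). Let $B_q(K)$ be the supremum of $I$ over copulas with $\|G\|_{C^{s+q}}\le L$ for which, for every $k\le K$, all $k^q$ cells have probability $k^{-q}$. This smoothness condition implies $\|g\|_{C^s}\le L$ and is stronger than it.

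**Theorem 2** (Phase Transition of the Invisible Information). *For every $s>0$ and $q\ge2$,*

$$B_q(K)\asymp K^{-2s-1}\sum_{j=1}^Kj^{-2s/q}\asymp\begin{cases}K^{-2s(q+1)/q},&s<q/2,\\ K^{-q-1}\log K,&s=q/2,\\ K^{-2s-1},&s>q/2.\end{cases} \tag{5}$$

For pairs the three orders are $K^{-3s}$, $K^{-3}\log K$, and $K^{-2s-1}$. In particular, (3) is false for $s\le1$.

The proof of Theorem 2 follows the principle of Krieg and Sonnleitner [14] that sampling error is governed by a moment of the distance to the sampling points. Such moments for rational points were studied by Kargaev and Zhigljavsky [15] and Marklof [16]. Theorem 1 needs a different argument, because only a mixed derivative of the copula is assumed smooth and the tables need not be exactly uniform.

*2.3. A Tuned Ranking and Screening Procedure.* Take $n$ independent observations of $(X_1,\ldots,X_p,Y)$, and let $D$ be the active set. For each variable and each $k$, give the observation of rank $R$ the label $\lceil kR/n\rceil$. Let $\widehat I_{j,k}$ be the empirical mutual information between the labels of $X_j$ and $Y$, as in formula (4) of [4]. Define

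$$\widehat\omega_j=\max_{2\le k\le K}\widehat I_{j,k},\qquad \delta_n=K^4n^{-\tau(s+2)/s},\qquad \widehat D=\{j:\widehat\omega_j\ge c_2\delta_n\}. \tag{6}$$

We use two conditions.

(C1) All variables have continuous distribution functions. For $j\in D$, the copula density of $(X_j,Y)$ belongs to $\mathcal H(s,L)$, where $s\ge2$.

(C2) For $j\in D$, the mutual information of $(X_j,Y)$ is at least $n^{-\tau}$, where $0<\tau<s/(s+2)$.

**Theorem 3** (Limits of Sure Screening). *There are constants $c_2,c,C$ such that the following statements hold for all large $n$.*

*(i) Let $Cn^{\tau/(2s+1)}\le K\le n^{\tau/(2s)}$. Under (C1) and (C2),*

$$P(D\subseteq\widehat D)\ge1-C|D|\exp\{-cn^{1-\tau(s+2)/s}\}. \tag{7}$$

*The probability that $\widehat D$ contains a predictor independent of $Y$ is at most $p\exp(-cn\delta_n)$.*

*(ii) In the same range of $K$, let $\log p\ge Cn\delta_n$. There is a model satisfying (C1) and (C2), with one active predictor, in which at least $\sqrt p/2$ predictors independent of $Y$ have a larger $\widehat\omega_j$ than the active one, with probability tending to one.*

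*(iii) Let $K\le cn^{\tau/(2s+1)}$. Consider any rule that selects at most $d$ predictors, using the responses and the predictors' labels for all $k\le K$. In some model satisfying (C1) and (C2) with $|D|=1$, it selects the active predictor with probability at most*

$$d/p+C\exp\{-n/(16K^2)\}. \tag{8}$$

*If the rule uses only the labels for $k=K$, the same holds for all $K\le cn^{\tau/(2s)}$.*

For $s=2$, the range of $\tau$ and the bound (7) coincide with those stated for MI-SIS in [4]. Under (C1), they are reached with only order $n^{\tau/5}$ categories. The independent predictors are then all discarded for $\log p$ up to a small multiple of $n^{1-6\tau/5}$, which exceeds $n^{1-2\tau}$. Part (iii) shows that the order $n^{\tau/5}$ cannot be lowered by cross validation, by fusion, or by any other use of the labels.

## 3. Extremal Examples

In each example, $a>0$ is a constant small enough that the required Hölder bound holds and $|g|\le1$. All marginal distributions are uniform, and $I\asymp\|g\|_2^2$ by (2).

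*Example 1* (dependence inside a category). Fix a nonzero $\psi\in C_c^\infty(1/4,3/4)$ with $\int\psi=0$, and let

$$g(u,v)=aK^{-s}\psi(Ku)\cos(2\pi v). \tag{9}$$

The support of $\psi(K\cdot)$ lies in the first category for every $k\le K$. Hence $I_K^*=0$, while $I\asymp K^{-2s-1}$. If $\psi(Ku)$ is replaced by $\sum_{i=0}^{K-1}\psi(Ku-i)$, then $I_K=0$ and $I\asymp K^{-2s}$.

*Example 2* (oscillating dependence). Let $w\le w_0=a^2/16$, put $\nu=\lfloor(w_0/w)^{1/(2s)}\rfloor$, and let

$$g(u,v)=a\nu^{-s}\cos(2\pi\nu u)\cos(2\pi\nu v).$$

Then $I\ge\|g\|_2^2/4\ge w$. The integral of $\cos(2\pi\nu u)$ over any interval is at most $1/\nu$ in absolute value. Therefore, for $k\le K$,

$$I_k\le\|g_k\|_\infty^2\le a^2\nu^{-2s}\min\{1,K^4/\nu^4\}\lesssim\min\{w,K^4w^{1+2/s}\}. \tag{10}$$

*Example 3* (dependence between the rational points). Let

$$\mathcal Q_K=\{\mathbf i/k:\ 1\le k\le K,\ \mathbf i\in\{0,\ldots,k\}^q\}.$$

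All tables are uniform exactly when $G$ vanishes on $\mathcal Q_K$. Let $\rho(z)$ be the distance from $z\in[0,1]^q$ to the union of $\mathcal Q_K$ and the boundary of the cube.

The Whitney decomposition [17, Chapter VI] divides $(0,1)^q\setminus\mathcal Q_K$ into cubes $Q=z_Q+[0,\ell_Q]^q$ with disjoint interiors and $\rho\asymp\ell_Q$ on $Q$. Fix a nonzero $\Theta\in C_c^\infty((0,1)^q)$, and put

$$G(z)=a\sum_Q\ell_Q^{s+q}\,\Theta\big((z-z_Q)/\ell_Q\big),$$

where the sum runs over finitely many cubes that carry at least half of $\sum\ell_Q^{2s+q}$. The supports are disjoint, so $\|G\|_{C^{s+q}}\lesssim a$. The function $g=\partial_1\cdots\partial_qG$ integrates to zero in each variable, so $1+g$ is a copula density. Also $G=0$ on $\mathcal Q_K$, and

$$I\asymp\sum_Q\ell_Q^{2s+q}\asymp\int\rho^{2s}. \tag{11}$$

To bound this integral, write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. For $m\in\mathbb Z^q\setminus\{0\}$, let

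$$S_m=\{z\in[0,1]^q:\ 1/(4K)\le\langle m\cdot z\rangle\le1/(2K)\}.$$

For $y\in\mathcal Q_K$, the number $\langle m\cdot y\rangle$ is zero or at least $1/K$. So $S_m$ is at distance at least $1/(4K|m|)$ from $\mathcal Q_K$. Each $S_m$ has measure $1/(2K)$. If $m$ and $m'$ are not parallel, then $(m\cdot z,m'\cdot z)$ is uniform modulo one for uniform $z$, and $S_m\cap S_{m'}$ has measure $1/(4K^2)$.

Primitive integer vectors have positive density. Hence, for $1\le j\le K$, there are $j$ pairwise nonparallel integer vectors of length $O(j^{1/q})$. By Bonferroni's inequality, their sets $S_m$ cover measure at least $j/(4K)$. Removing a boundary layer of width $c/K$, with $c$ small, gives

$$\big|\{\rho\ge cK^{-1}j^{-1/q}\}\big|\ge j/(8K).$$

Passing to the decreasing rearrangement of $\rho$ in (11), we obtain

$$I\gtrsim K^{-2s-1}\sum_{j=1}^Kj^{-2s/q}. \tag{12}$$

## 4. Discussion

We determined how much a method that avoids categorization can see beyond the best tuned equal-frequency table. For copula densities of smoothness $s\ge2$, tuning reduces the invisible information by a factor of exact order $K$.

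This gain needs many candidate values of $k$. With $J$ candidates there are $O(JK^2)$ grid points in the square. The construction leading to (11), applied to these points, has $\rho\gtrsim(JK^2)^{-1/2}$ on half of the square and hides information of order at least $(JK^2)^{-s}$. Trying a bounded number of values therefore changes only the constant.

Some restrictions remain. Our upper bounds assume smoothness on the copula scale, which differs from the conditions of [4] and excludes unbounded copula densities such as the correlated Gaussian ones. Inequality (3) is proved for $s\ge2$ and disproved for $s\le1$, and we leave $1<s<2$ open. For $s<2$, we also do not know whether the upper bound in (5) for pairs extends to all of $\mathcal H(s,L)$. Finally, Theorem 3(ii) concerns the index (6), whereas Theorem 3(iii) concerns every rule based on the labels.

## Appendix

## A. Proof of Theoretical Results

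We use three lemmas. The first is due to Kiefer [18] and the second to Banaszczyk [19].

**Lemma A.1.** *If $\mathbb F_n$ is the empirical distribution function of $n$ independent observations from a distribution function $\mathbb F$ on $\mathbb R$ or $\mathbb R^2$, then $P(\|\mathbb F_n-\mathbb F\|_\infty\ge x)\le Ce^{-nx^2}$ for all $x>0$, where $C$ is absolute.*

**Lemma A.2.** *Let $\Gamma$ be a lattice of full rank in $\mathbb R^{q+1}$. If every nonzero vector of its dual lattice has length at least $R$, then every point of $\mathbb R^{q+1}$ is within $(q+1)/(2R)$ of $\Gamma$.*

The third lemma treats the cells of all the tables as one three-dimensional quadrature rule. For a function $H(v,\lambda)$ supported in $[-6,6]^2\times[1/2,1]$ and $z\in[0,K]^2$, put

$$Q_z(H)=\frac1K\sum_{K/2\le k\le K}\frac{K^2}{k^2}\sum_{\mathbf i\in\mathbb Z^2}H\Big(\frac Kk\mathbf i-z,\frac kK\Big).$$

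Let $\gamma=\lceil5(s+2)\rceil$. For $A_1,A_2\ge1$ and $A=\max(A_1,A_2)$, put

$$N(z;A_1,A_2)=\sum_{(m,l)\in(\mathbb Z^2\times\mathbb Z)\setminus\{0\}}\Big(1+\frac{|m_1|}{A_1}+\frac{|m_2|}{A_2}+\frac{|m\cdot z+Kl|}{A}\Big)^{-\gamma}.$$

**Lemma A.3.** *(a) If $H$ is smooth and $\|\partial_{v_1}^{j_1}\partial_{v_2}^{j_2}\partial_\lambda^{j_3}H\|_1\le\sigma A_1^{j_1}A_2^{j_2}A^{j_3}$ whenever $j_1+j_2+j_3\le\gamma$, then*

$$\Big|Q_z(H)-\iint H\Big|\lesssim\sigma N(z;A_1,A_2).$$

*(b) If $4/\gamma\le\alpha\le1$, then*

$$K^{-2}\int_{[0,K]^2}N(z;A_1,A_2)^\alpha\,dz\lesssim A_1A_2A/K.$$

*Proof.* Put $\widetilde H(y,\lambda)=\lambda^{-2}H(y/\lambda,\lambda)$. It has the same integral as $H$. By the chain rule, its pure derivatives of order $\gamma$ in the three variables have $L^1$ norms $O(\sigma A_1^\gamma)$, $O(\sigma A_2^\gamma)$, and $O(\sigma A^\gamma)$. So its Fourier transform at $\zeta$ is

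$$O\big(\sigma(1+|\zeta_1|/A_1+|\zeta_2|/A_2+|\zeta_3|/A)^{-\gamma}\big).$$

Now $KQ_z(H)$ is the sum of $\widetilde H$ over the lattice $\{(\mathbf i-kz/K,\ k/K):(\mathbf i,k)\in\mathbb Z^3\}$. This lattice has covolume $1/K$ and dual $\{(m,\ m\cdot z+Kl)\}$. Poisson summation gives (a).

For (b), use $(\sum x_i)^\alpha\le\sum x_i^\alpha$ and $\alpha\gamma\ge4$. The terms with $m=0$ contribute at most $\sum_{l\ne0}(1+K|l|/A)^{-4}\lesssim A/K$. For $m\ne0$ and uniform $z$, the variable $m\cdot z$ is uniform modulo $K$. These terms therefore contribute at most

$$\frac1K\sum_m\int_{\mathbb R}\Big(1+\frac{|m_1|}{A_1}+\frac{|m_2|}{A_2}+\frac{|x|}A\Big)^{-4}dx\lesssim\frac{A_1A_2A}K.\qquad\square$$

*Proof of Theorem 1.* Inequality (3) implies the lower bound in (4) when $C_1$ is large. Examples 1 and 2 give the other assertions of (4). Since $I\le L^2$, it suffices to prove (3) for large $K$. Put $\chi=\max_{k\le K}\|g_k\|_2$. We will show that, for every $T_0\in\{1,2,4,\ldots\}$,

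$$\|g\|_2\lesssim T_0^2\chi+(KT_0)^{-s}+K^{-s-1/2}. \tag{A.1}$$

Write $r=\lceil s\rceil$, $\eta=K^s\chi$, and $\|f\|_*^2=K^{-2}\int_{\mathbb R^2}f^2$.

*Step 1: removing the part seen by the finest table.* Extend $g$ to $\mathbb R^2$ with $C^s$ norm $O(1)$ by Whitney's extension theorem [17, Chapter VI]. Put $\widetilde g(x)=K^sg(x/K)$.

For each $\nu\in\{0,\ldots,K\}^2$, choose an $r\times r$ block of unit grid cells in $[0,K]^2$ that contains $\nu$. Let $P_\nu$ be the polynomial of degree less than $r$ in each variable that has the same averages as $\widetilde g$ on these cells. It exists and is unique by taking tensor products, because a univariate polynomial with zero averages on $r$ disjoint intervals has $r$ zeros.

Near $\nu$, $P_\nu$ is bounded by a constant times the largest absolute value of these averages. The construction also reproduces the Taylor polynomial of $\widetilde g$ at $\nu$ of degree $r-1$. Hence $\widetilde g-P_\nu$ has $C^s$ norm $O(1)$ on $\nu+[-1,1]^2$.

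Take $\theta\in C_c^\infty((-1,1)^2)$ whose integer translates sum to one, and define

$$f=\sum_\nu\theta(\cdot-\nu)(\widetilde g-P_\nu).$$

Then $f$ is supported in $[-1,K+1]^2$ and $\|f\|_{C^s(\mathbb R^2)}\lesssim1$. On $[0,K]^2$ we have $\widetilde g-f=\sum_\nu\theta(\cdot-\nu)P_\nu$. The blocks have bounded overlap, so $\|(\widetilde g-f)1_{[0,K]^2}\|_*\lesssim\eta$. It follows that

$$\|g\|_2\lesssim\chi+K^{-s}\|f\|_*. \tag{A.2}$$

For $1\le t\le2$, let $F(u,t)=\int_{[0,t]^2}f(u+v)\,dv$. Averaging over cells is an $L^2$ contraction. Thus, for $K/2\le k\le K$ and $t=K/k$,

$$K^{-2}\sum_{\mathbf i\in\{0,\ldots,k-1\}^2}F(t\mathbf i,t)^2\lesssim\eta^2. \tag{A.3}$$

*Step 2: averaging over cell sizes.* Averaging histograms over shifts produces a triangular kernel, as in Scott [20]. We also average over the cell size, which removes the zeros of the Fourier transform of that kernel.

Fix a smooth probability density $W$ supported in $[1/2,1]$, and from now on write $t=1/\lambda$. With $\mathcal L=(1-\partial_1^2)(1-\partial_2^2)$, define

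$$h=\int W(\lambda)\,\mathcal L\big(1_{[0,t]^2}*F(\cdot,t)\big)\,d\lambda.$$

For each $t$, the function $\mathcal L(1_{[0,t]^2}*F(\cdot,t))$ is the convolution of $f$ with the tensor square of the finite signed measure

$$(t-|x|)_+\,dx+2\delta_0-\delta_t-\delta_{-t}.$$

Therefore $\|h\|_{C^s}\lesssim1$, and $h$ is supported in $[-3,K+3]^2$. The Fourier multiplier that takes $f$ to $h$ is

$$\int W(\lambda)\prod_{i=1}^2(1+4\pi^2\xi_i^2)\frac{\sin^2(\pi t\xi_i)}{\pi^2\xi_i^2}\,d\lambda.$$

If $|\xi_i|\le1/4$, the $i$th factor is at least $4/\pi^2$. Otherwise it is at least $4\sin^2(\pi t\xi_i)$, which exceeds $\epsilon^2$ outside a set of $\lambda$ of measure $O(\epsilon)$, uniformly in $\xi_i$. Taking $\epsilon$ small shows that the multiplier is bounded below by a positive constant. Thus

$$\|f\|_*\lesssim\|h\|_*. \tag{A.4}$$

*Step 3: separating the scales.* Choose $\varphi\in C_c^\infty(-1/2,1/2)$ with integral one and vanishing moments of orders $1,\ldots,r$. The letters $T,M,M_1,M_2$ range over $\{1,2,4,\ldots\}$. Put $\varphi_T=T\varphi(T\cdot)$, with the convention $\varphi_{1/2}=0$, and

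$$h_T=(\varphi_T\otimes\varphi_T-\varphi_{T/2}\otimes\varphi_{T/2})*h.$$

Then $h=\sum_Th_T$, each $h_T$ is supported in $[-4,K+4]^2$, and

$$\|h_T\|_\infty\lesssim T^{-s}. \tag{A.5}$$

Fix $T$. Moving $\mathcal L$ onto the kernel gives

$$h_T(z)=\iint W(\lambda)\Psi(v,t)F(z+v,t)\,dv\,d\lambda,$$

where

$$\Psi(v,t)=\prod_{i=1}^2\psi_T(-v_i,t)-\prod_{i=1}^2\psi_{T/2}(-v_i,t),\qquad \psi_T(x,t)=\int_{x-t}^x\varphi_T-\varphi_T'(x)+\varphi_T'(x-t).$$

Every derivative of $\Psi$ of order $j$ in $(v,t)$ has $L^1(dv)$ norm $O(T^{2+j})$.

We also need a positive majorant of $\Psi$. Choose a smooth $b\ge0$, supported in $[-2,2]$ and equal to one on $[-1,1]$, and put

$$B(v,t)=\prod_{i=1}^2\big\{b(v_i/3)+Tb(Tv_i)+Tb(T(v_i+t))\big\}.$$

Then $|\Psi|\lesssim T^2B$, and every derivative of $B$ of order $j$ has $L^1(dv)$ norm $O(T^j)$. Both functions vanish for $v\notin[-6,6]^2$.

*Step 4: replacing the integral by actual cells.* Define

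$$\Lambda(z)=Q_z\big(W(\lambda)\Psi(v,t)F(z+v,t)\big).$$

To compare it with $h_T(z)$, we decompose $F$ separately in its two space variables. Put $\kappa_M(x,t)=\int_0^t(\varphi_M-\varphi_{M/2})(x+y)\,dy$ and

$$F_{M_1,M_2}(\cdot,t)=\big(\kappa_{M_1}(\cdot,t)\otimes\kappa_{M_2}(\cdot,t)\big)*f.$$

For $M\ge2$, we have $\kappa_M(x,t)=\varrho(M(x+t))-\varrho(Mx)$, where $\varrho$ is the compactly supported primitive of $\varphi(x)-\varphi(x/2)/2$. The moments of $\varrho$ of orders $0,\ldots,r-1$ vanish. Hence a derivative of $\kappa_M$ of order $j$ in $(x,t)$ has $L^1(dx)$ norm $O(M^{j-1})$, and its convolution with a function of bounded $C^s$ norm is $O(M^{j-1-s})$. Both bounds also hold for $M=1$.

Now write $M=\max(M_1,M_2)$. Use the second bound in the variable with the larger index and the first bound in the other. This gives

$$|\partial_{u_1}^{j_1}\partial_{u_2}^{j_2}\partial_t^{j_3}F_{M_1,M_2}|\lesssim\frac{M^{-s}}{M_1M_2}M_1^{j_1}M_2^{j_2}M^{j_3}.$$

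In particular, the telescoping series $F=\sum F_{M_1,M_2}$ converges absolutely and uniformly. By Leibniz's rule, Lemma A.3(a) applies to each $W\Psi F_{M_1,M_2}(z+\cdot,t)$, uniformly in $z$, with $A_i=M_i\vee T$ and $\sigma\asymp T^2M^{-s}/(M_1M_2)$. We obtain

$$|h_T(z)-\Lambda(z)|\lesssim T^{-s}E(z),\qquad E(z)=\sum_{M_1,M_2}\frac{T^{s+2}}{M^sM_1M_2}\,N(z;M_1\vee T,M_2\vee T). \tag{A.6}$$

We claim that

$$K^{-2}\int_{[0,K]^2}\min\{1,E(z)\}\,dz\lesssim T^{19/5}/K. \tag{A.7}$$

We use $\min\{1,\sum x_i\}\le\sum x_i^{\alpha_i}$, which holds for $x_i\ge0$ and $0<\alpha_i\le1$. The terms with $M\le T$ sum to $O(T^{s+2}N(z;T,T))$. Lemma A.3(b) with $\alpha=4/\{5(s+2)\}$ bounds their contribution by $O(T^{4/5}T^3/K)$.

For $M>T$, we may assume by symmetry that $M=M_1\ge M_2$. Since $s\ge2$, the coefficient in (A.6) is at most $T^4/(M^3M_2)$. Lemma A.3(b) with $\alpha=4/5$ bounds the contribution of these terms by a constant times

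$$\frac1K\sum_{M>T}\sum_{M_2\le M}\Big(\frac{T^4}{M^3M_2}\Big)^{4/5}M^2(M_2\vee T)\lesssim\frac{T^{16/5}}K\sum_{M>T}M^{-2/5}(M^{1/5}+T)\lesssim\frac{T^{19/5}}K.$$

This proves (A.7).

*Step 5: using the tables.* Let $Z=\{z\in[8,K-8]^2:E(z)\le1\}$. On $Z$, the term $M_1=M_2=1$ of $E$ shows that $N(z;T,T)\le1$. Lemma A.3(a) then gives $Q_z(WB)\lesssim1$. By the Cauchy–Schwarz inequality, with $t=K/k$,

$$\Lambda(z)^2\lesssim\frac{T^4}K\sum_{K/2\le k\le K}\ \sum_{\mathbf i}B(t\mathbf i-z,t)F(t\mathbf i,t)^2,\qquad z\in Z.$$

Only cells inside $[0,K]^2$ contribute to this sum. Integrating and using (A.3), we get $\|\Lambda1_Z\|_*\lesssim T^2\eta$.

On $[8,K-8]^2$, (A.5) and (A.6) give

$$h_T^2\lesssim\Lambda^21_Z+T^{-2s}\min\{1,E\}.$$

The rest of the support of $h_T$ has area $O(K)$, and (A.5) applies there. Hence, by (A.7),

$$\|h_T\|_*\lesssim T^2\eta+T^{19/10-s}K^{-1/2}.$$

Sum this over $T\le T_0$, and use (A.5) for $T>T_0$. Since $s>19/10$,

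$$\|h\|_*\lesssim T_0^2\eta+K^{-1/2}+T_0^{-s}.$$

Together with (A.2) and (A.4), this proves (A.1).

If $\eta\ge1$, take $T_0=1$. If $0<\eta<1$, take $T_0\asymp\eta^{-1/(s+2)}$. If $\eta=0$, let $T_0\to\infty$. In every case,

$$\|g\|_2\lesssim\chi+(\chi/K^2)^{s/(s+2)}+K^{-s-1/2}.$$

By (2), $I\le\|g\|_2^2$ and $\chi^2\le2(1+L)I_K^*$. This proves (3). □

*Proof of Theorem 2.* The lower bound is (12). For the upper bound, we may assume that $K$ is large. Let $G$ vanish on $\mathcal Q_K$. Fix $z\in[0,1]^q$, and let $P$ be the Taylor polynomial of $G$ at $z$ of degree $r=\lceil s+q\rceil-1\ge q$. Then

$$g(z)=\partial_1\cdots\partial_qP(z),\qquad |P(y)|\lesssim|y-z|^{s+q}\quad(y\in\mathcal Q_K). \tag{A.8}$$

Lagrange interpolation on $(r+1)^q$ nearby points of the grid of mesh $1/K$ gives $|g(z)|\lesssim K^{-s}$ for every $z$.

For most $z$ this can be improved. Given $T\ge1$, consider the lattice and its dual

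$$\Gamma=\{(T(\mathbf i-kz),\ k/K):(\mathbf i,k)\in\mathbb Z^{q+1}\},\qquad\Gamma^*=\{(m/T,\ K(m\cdot z+l)):(m,l)\in\mathbb Z^{q+1}\}.$$

Let $R$ be a large constant, with $K\ge R$. Call $z$ regular if all nonzero vectors of $\Gamma^*$ have length at least $R$. If $z$ is not regular, then $\langle m\cdot z\rangle<R/K$ for some $m$ with $0<|m|<RT$. Such points have measure $O(T^q/K)$.

Let $z$ be regular and $v\in[0,1]^q$. Apply Lemma A.2 to the point $(v/2,1/2)$. It gives $(\mathbf i,k)$ with $K/4\le k\le3K/4$ and

$$KT(\mathbf i/k-z)=v+O(1/R)\in[-2,2]^q.$$

Taking $m$ to be a coordinate vector shows that $z$ is at distance at least $(R-1)/K\ge2/K$ from the boundary of the cube. Thus $\mathbf i/k\in\mathcal Q_K$.

Put $\widetilde P(v)=P(z+v/(KT))$. By (A.8) and the equivalence of norms on polynomials of degree at most $r$,

$$\sup_{[0,1]^q}|\widetilde P|\le C(KT)^{-s-q}+\frac CR\sup_{[0,1]^q}|\widetilde P|,$$

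where $C$ does not depend on $R$. For $R\ge2C$, the last term is absorbed. All coefficients of $\widetilde P$ are then $O((KT)^{-s-q})$, so $|g(z)|\lesssim(KT)^{-s}$.

We have shown that $|g|\le CK^{-s}$ everywhere and that $\{|g|>C(KT)^{-s}\}$ has measure $O(T^q/K)$. Therefore

$$I\le\|g\|_2^2\lesssim K^{-2s}\sum_{T\in\{1,2,4,\ldots\}}T^{-2s}\min\{1,T^q/K\}.$$

Splitting the sum at $T=K^{1/q}$ gives the three orders in (5). □

*Proof of Theorem 3.* In parts (i) and (ii), the range of $K$ gives $\delta_n\le n^{-\tau}$. Thus $\delta_n$ is the minimum in (4) for $w=n^{-\tau}$. Also, $K^2\log n=o(n\delta_n)$ because $\tau<s/(s+2)$.

Fix a predictor and omit its index. Let $\widehat g_k$ be the step function that equals $k^2n_{ab}/n-1$ on cell $(a,b)$, where $n_{ab}$ is the count in the table of labels. Every marginal count is within one of $n/k$. Each marginal distribution therefore has Kullback–Leibler divergence at most $k^2/n^2$ from the uniform one, so

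$$0\le\int(1+\widehat g_k)\log(1+\widehat g_k)-\widehat I_k\le2k^2/n^2. \tag{A.9}$$

Suppose that the empirical distribution function of the $(U_i,V_i)$ is uniformly within $x\ge1/n$ of the copula. Each order statistic is then within $x$ of its rank divided by $n$. A copula is 1-Lipschitz in each variable, so the cumulative proportions of every table are within $3x+2/n\le5x$ of their population values. Hence $\|\widehat g_k-g_k\|_\infty\le20k^2x$. Taking $x=\epsilon\sqrt{\delta_n}/(20K^2)$, for a small constant $\epsilon$, Lemma A.1 gives

$$P\Big(\max_{k\le K}\|\widehat g_k-g_k\|_\infty>\epsilon\sqrt{\delta_n}\Big)\le C\exp\{-cn^{1-\tau(s+2)/s}\}. \tag{A.10}$$

If the predictor is independent of $Y$, a table with the prescribed margins has probability

$$\binom n{(n_{ab})}\Big/\left\{\binom n{(n_{a\cdot})}\binom n{(n_{\cdot b})}\right\},$$

also conditionally on the responses. A multinomial coefficient with $m$ parts and empirical entropy $H$ lies between $(n+1)^{-m}e^{nH}$ and $e^{nH}$ [21, Chapter 11]. Consequently,

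$$(n+1)^{-k^2}e^{-n\widehat I_k}\le P(\text{table})\le(n+1)^{2k}e^{-n\widehat I_k}. \tag{A.11}$$

(i) For an active predictor, Theorem 1 gives a $k\le K$ with $\|g_k\|_2^2\ge I_k\gtrsim\delta_n$. Outside the event in (A.10), with $\epsilon$ small, we have $\|\widehat g_k\|_2^2\gtrsim\delta_n$ and $\widehat g_k\le L+1$. By (2) and (A.9), $\widehat I_k\ge c_2\delta_n$ for a suitable $c_2$. A union bound proves (7).

For a predictor independent of $Y$, there are at most $(n+1)^{k^2}$ tables for each $k$. So (A.11) gives

$$P(\widehat\omega\ge c_2\delta_n)\le K(n+1)^{K^2+2K}e^{-c_2n\delta_n}\le e^{-c_2n\delta_n/2}.$$

Another union bound completes (i).

(ii) Let $(X_1,Y)$ follow Example 2 with $w=n^{-\tau}$. Let the other predictors be uniform, independent of each other and of $(X_1,Y)$. By (2), (10), (A.9), and (A.10), $\widehat\omega_1\le C_3\delta_n$ with probability tending to one.

For $k=2$, (2) and (A.9) give

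$$\|\widehat g_2\|_2^2/8-8/n^2\le\widehat I_2\le\|\widehat g_2\|_2^2.$$

As $n_{11}$ increases from about $n/4$ to its maximum, $\|\widehat g_2\|_2$ moves from $O(1/n)$ to at least one, in steps of at most $4/n$. Hence some table has $C_3\delta_n<\widehat I_2\le C_4\delta_n$. By (A.11), its probability is at least $(n+1)^{-4}e^{-C_4n\delta_n}$. This exceeds $2/\sqrt p$ when $\log p\ge Cn\delta_n$ and $C$ is large. The number of inactive predictors that produce this table is binomial with mean at least $\sqrt p$. Chebyshev's inequality proves (ii).

(iii) Let $P_0$ make all variables independent and uniform. Under $P_j$, let $(X_j,Y)$ follow (9), and let the other predictors be uniform, independent of each other and of this pair. For small $c$, $P_j$ satisfies (C1) and (C2) with $D=\{j\}$.

Let $\pi$ send $J=[1/(4K),3/(4K)]$ to its midpoint and fix all other points. Since $\int\psi=0$, the data have the same law under $P_j$ and $P_0$ once $X_j$ is replaced by $\pi(X_j)$.

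Consider the event that the empirical distribution function of $X_j$ is at uniform distance less than $1/(4K)$ from the identity. The interval $J$ is at distance at least $1/(4K)$ from every fraction $i/k$ with $k\le K$. So, on this event, an observation $x\in J$ has label $\lceil k\pi(x)\rceil$. The rank of an observation outside $J$ is always determined by the transformed sample. Thus, on this event, all labels are a fixed function of the transformed data.

The variable $X_j$ is uniform under both laws. By Lemma A.1, the inputs of the rule under $P_j$ and $P_0$ are within total variation distance $Ce^{-n/(16K^2)}$. If $\widetilde D$ is the selected set, then

$$\frac1p\sum_{j=1}^pP_j(j\in\widetilde D)\le\frac{E_0|\widetilde D|}p+Ce^{-n/(16K^2)}.$$

This proves (8). When only $k=K$ is used, take the second density in Example 1, and let $\pi$ send each interval $J+i/K$, $0\le i<K$, to its midpoint. The same argument applies, and now $I\asymp K^{-2s}$. □
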